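# WHY DOES A RANDOM PHASE REDUCE COMPLEX SPARSE RECOVERY TO THE REAL CASE BELOW HALF THE SPARK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A complex linear system becomes a real one when its real and imaginary parts are stacked. Sharif-Nassab, Kharratzadeh, Babaie-Zadeh and Jutten proved that if the right-hand side is first given a random phase, then a complex solution with sparsity below half the spark yields, with probability one, the unique sparsest real solution. This note gives a shorter, self-contained proof of their theorem at full strength. The proof rests on a symmetry: for almost every phase, the support of a sufficiently sparse real solution is preserved by multiplication by $i$. It needs no counting of solutions, auxiliary lemma or case distinction.

We also prove the two deterministic guarantees of the same paper directly, with optimal constants. The fraction of the spark rises from $1/4$ to $1/3$. For unit-norm columns, the constant in the coherence bound for linear programming rises from $1/4$ to $\sqrt2-1$.

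## 1. INTRODUCTION

Fix $\mathbf A\in\mathbb C^{n\times m}$ with $m>n$, and $\mathbf x\in\mathbb C^n$. Sparse recovery asks for a solution of

$$\mathbf{As}=\mathbf x \tag{1}$$

that minimizes $\|\mathbf s\|_0$, the number of nonzero entries. Write $\mathit{Spark}(\mathbf A)$ for the least value of $\|\mathbf h\|_0$ over nonzero $\mathbf h\in\mathbb C^m$ with $\mathbf{Ah}=\mathbf 0$. It is classical that a solution with fewer than $\frac12\mathit{Spark}(\mathbf A)$ nonzero entries is sparser than every other solution [1, 2].

To make real-valued algorithms applicable to (1), Sharif-Nassab et al. [3] draw a random complex number $\alpha$ and separate $\mathbf{At}=\alpha\mathbf x$ into real and imaginary parts. They find the sparsest solution of the resulting real system, reassemble it into a complex vector, and divide by $\alpha$. Their main theorem [3, Theorem 4] says that this succeeds with probability one throughout the classical uniqueness range.

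Their proof, the only earlier one known to us, has three stages. It first bounds the number of solutions of (1) with fewer than $\mathit{Spark}(\mathbf A)$ nonzero entries. It then shows that $\alpha$ almost surely moves every nonzero entry of all these solutions off the real and imaginary axes. Finally, it compares sparsities in two cases, according to whether a competing solution belongs to this finite list.

The proof below asks instead which multiples of $\mathbf x$ can be represented on a given real support. These form a real subspace, so a support that represents a random multiple $\alpha\mathbf x$ almost surely represents $i\alpha\mathbf x$ too. Comparing the two representations gives the theorem.

Discarding finitely many proper subspaces is a standard device. It underlies the proof in [3], and Mishali and Eldar [4] used it to show that a random combination of jointly sparse vectors keeps their joint support. The invariance of the stacked null space under multiplication by $i$ is used, for a different purpose, in [5, Proposition 1]. Subtracting two sparse representations to obtain a null vector is the classical argument of [1, 2]. Our contribution is the short route from these ingredients to the theorem.

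Section 2 contains the proof. Section 3, which is not needed for it, treats linear programming and the optimality of the deterministic bounds.

## 2. THE PROOF

### 2.1. Main Idea

**Definition 1.** Following [3], put

$$\tilde{\mathbf A}\triangleq\begin{bmatrix}\operatorname{Re}\mathbf A&-\operatorname{Im}\mathbf A\\ \operatorname{Im}\mathbf A&\operatorname{Re}\mathbf A\end{bmatrix},\qquad \mathcal R(\mathbf t)\triangleq\begin{bmatrix}\operatorname{Re}\mathbf t\\ \operatorname{Im}\mathbf t\end{bmatrix}.$$

The *pattern* $P(\mathbf t)\subseteq\{1,\dots,2m\}$ of $\mathbf t\in\mathbb C^m$ is the support of $\mathcal R(\mathbf t)$.

Since $\tilde{\mathbf A}\mathcal R(\mathbf t)=\mathcal R(\mathbf{At})$, the solutions of the real system

$$\tilde{\mathbf A}\tilde{\mathbf t}=\mathcal R(\alpha\mathbf x) \tag{2}$$

are exactly the vectors $\mathcal R(\mathbf t)$ with $\mathbf{At}=\alpha\mathbf x$. A nonzero entry of $\mathbf t$ contributes one index to $P(\mathbf t)$ if it is real or purely imaginary, and two indices otherwise.

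Let $\mathbf s^*$ solve (1), with $k\triangleq\|\mathbf s^*\|_0$. Then $|P(\alpha\mathbf s^*)|\le2k$. To prove that $\mathcal R(\alpha\mathbf s^*)$ is the unique sparsest solution of (2), it therefore suffices to show that

$$\mathbf{At}=\alpha\mathbf x\ \text{ and }\ |P(\mathbf t)|\le 2k\quad\Longrightarrow\quad \mathbf t=\alpha\mathbf s^*. \tag{3}$$

The trivial estimate $\|\mathbf t\|_0\le|P(\mathbf t)|$ already improves [3, Theorem 3], where the constant is $1/4$.

**Theorem 1.** Let $\mathbf s^*$ solve (1) with $k<\frac13\mathit{Spark}(\mathbf A)$. Then, for every $\alpha\neq0$, the unique sparsest solution of (2) is $\mathcal R(\alpha\mathbf s^*)$.

*Proof.* For $\mathbf t$ as in (3), the null vector $\mathbf t-\alpha\mathbf s^*$ has at most $3k$ nonzero entries, so it is zero. □

To reach one half, we need $\|\mathbf t\|_0\le k$ in place of $\|\mathbf t\|_0\le2k$. This will follow from $P(i\mathbf t)\subseteq P(\mathbf t)$, because multiplication by $i$ exchanges the two axes.

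### 2.2. The whole uniqueness range

Let $\alpha$ have any distribution that gives probability zero to each line through the origin of $\mathbb C$. This covers the choices in [3], namely a density on $\mathbb C$ or the uniform distribution on the unit circle.

**Theorem 2** ([3, Theorem 4])**.** Let $\mathbf s^*$ solve (1) with $k<\frac12\mathit{Spark}(\mathbf A)$, and let $\alpha$ be random as above. Then, with probability one, the unique sparsest solution of (2) is $\mathcal R(\alpha\mathbf s^*)$.

*Proof.* For each $J\subseteq\{1,\dots,2m\}$, the set

$$L_J\triangleq\{\beta\in\mathbb C:\ \beta\mathbf x=\mathbf{Au}\ \text{ for some }\mathbf u\text{ with }P(\mathbf u)\subseteq J\}$$

is a real subspace of $\mathbb C$, so it is $\{0\}$, a line, or $\mathbb C$. With probability one, $\alpha$ avoids the finitely many $L_J$ other than $\mathbb C$. Fix such an $\alpha$, and let $\mathbf{At}=\alpha\mathbf x$ with $|P(\mathbf t)|\le2k$.

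Since $L_{P(\mathbf t)}$ contains $\alpha$, it equals $\mathbb C$. Hence $i\alpha\mathbf x=\mathbf{Au}$ for some $\mathbf u$ with $P(\mathbf u)\subseteq P(\mathbf t)$. The null vector $\mathbf u-i\mathbf t$ vanishes wherever $\mathbf t$ does, so it has at most $2k<\mathit{Spark}(\mathbf A)$ nonzero entries and is zero. Thus

$$P(i\mathbf t)\subseteq P(\mathbf t).$$

A nonzero real or purely imaginary entry of $\mathbf t$ would violate this inclusion, so $\|\mathbf t\|_0=\frac12|P(\mathbf t)|\le k$. The null vector $\mathbf t-\alpha\mathbf s^*$ then has at most $2k$ nonzero entries and is also zero. This proves (3). □

**Remark 1.** Suppose also that the entries of $\mathbf A$ and $\mathbf x$ have rational real and imaginary parts. Each $L_J$ is then a coordinate projection of the solution space of a homogeneous rational system, so it is spanned by rational points. A line of irrational slope meets every proper $L_J$ only at the origin. In exact arithmetic, the fixed choice $\alpha=e^{i\pi/3}$ therefore gives the conclusion of Theorem 2 for all such data.

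## 3. RECOVERY BY LINEAR PROGRAMMING

Minimizing $\|\tilde{\mathbf t}\|_1$ subject to (2) is a linear program. In this section the columns $\mathbf a_j$ of $\mathbf A$ have unit $\ell^2$ norm, and $M\triangleq\max_{j\ne l}|\mathbf a_j^H\mathbf a_l|$ is their mutual coherence, which is positive because $m>n$. By [3, Theorem 5], the program with $\alpha=1$ recovers $\mathbf s^*$ when $k<\frac14(1+M^{-1})$.

### 3.1. Theoretical guarantee

The argument in [3] passes through the coherence of $\tilde{\mathbf A}$. Applying the standard null space estimate of [1, 2] to $\mathbf A$ itself avoids that step and gives a larger constant.

**Theorem 3.** Let $\mathbf A$ have unit-norm columns, and let $\mathbf s^*$ solve (1) with $k<(\sqrt2-1)(1+M^{-1})$. Then, for every $\alpha\ne0$, the unique solution of (2) of minimum $\ell^1$ norm is $\mathcal R(\alpha\mathbf s^*)$.

*Proof.* Any other solution is $\mathcal R(\alpha\mathbf s^*+\mathbf h)$ with $\mathbf{Ah}=\mathbf 0$ and $\mathbf h\neq\mathbf 0$. From $\mathbf a_j^H\mathbf{Ah}=0$ we get $|h_j|\le M(\|\mathbf h\|_1-|h_j|)$, that is, $|h_j|\le\|\mathbf h\|_1/(1+M^{-1})$. Summing over the support $S$ of $\mathbf s^*$ gives

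$$\|\mathbf h_S\|_1<(\sqrt2-1)\|\mathbf h\|_1. \tag{4}$$

Consequently,

$$\begin{aligned}
\|\mathcal R(\alpha\mathbf s^*+\mathbf h)\|_1-\|\mathcal R(\alpha\mathbf s^*)\|_1
&\ge\|\mathcal R(\mathbf h_{S^c})\|_1-\|\mathcal R(\mathbf h_S)\|_1\\
&\ge\|\mathbf h\|_1-(1+\sqrt2)\|\mathbf h_S\|_1>0.
\end{aligned}$$

The three steps use the triangle inequality, the bounds $|z|\le|\operatorname{Re}z|+|\operatorname{Im}z|\le\sqrt2|z|$, and (4). □

### 3.2. Example

One family of systems shows that the constants in Theorems 1 and 3 cannot be increased. For $m\ge3$, let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^{m-1}$ be unit vectors forming a regular simplex centered at the origin. Their pairwise inner products equal $-1/(m-1)$. Up to scaling, their only linear relation over $\mathbb C$ is $\sum_j\mathbf v_j=\mathbf 0$.

Take $1\le k<m$ and $\omega=e^{i\pi/4}$. Put $\mathbf a_j=\bar\omega\mathbf v_j$ for $j\le k$ and $\mathbf a_j=-\mathbf v_j$ for $j>k$. Then $\mathit{Spark}(\mathbf A)=1+M^{-1}=m$, and both

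$$\mathbf s^*=(\underbrace{\omega,\dots,\omega}_{k},0,\dots,0)^T\quad\text{and}\quad\mathbf s=(\underbrace{0,\dots,0}_{k},1,\dots,1)^T$$

solve (1) for $\mathbf x=\mathbf v_1+\dots+\mathbf v_k$. Moreover,

$$\|\mathcal R(\mathbf s^*)\|_0=2k,\qquad\|\mathcal R(\mathbf s^*)\|_1=\sqrt2\,k,\qquad\|\mathcal R(\mathbf s)\|_0=\|\mathcal R(\mathbf s)\|_1=m-k.$$

For $\alpha=1$, the conclusion of Theorem 1 therefore fails whenever $k\ge m/3$, and that of Theorem 3 fails whenever $k\ge(\sqrt2-1)m$. The case $m=3k$ also shows that "with probability one" in Theorem 2 cannot be replaced by "for every $\alpha\ne0$".

## 4. CONCLUSIONS

The random-phase theorem of [3] follows from linearity and the definition of the spark. A real support that represents $\alpha\mathbf x$ almost surely represents $i\alpha\mathbf x$ as well. For supports smaller than the spark, this forces real and imaginary coordinates to occur in pairs, which gives uniqueness for $k<\frac12\mathit{Spark}(\mathbf A)$. For guarantees valid at every phase, the optimal constants are $1/3$ in the spark bound and, for unit-norm columns, $\sqrt2-1$ in the coherence bound for linear programming.
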